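# Sharp Time Discretization Rates for the Constrained Utility Maximization Problem with Path Dependent, Rough and Discontinuous Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms based on the stochastic maximum principle (SMP) solve the constrained utility maximization problem on a time grid. We determine how much is lost in this way. We consider a Brownian market with bounded coefficients and boundedly invertible volatility, any closed, convex constraint set containing zero, and any utility function whose relative risk aversion is bounded and bounded away from zero. We construct primal and dual controls which are constant on each of $N$ time steps, depend only on past Brownian increments, and have a duality gap of order $N^{-\gamma}$ in the continuous-time market. We obtain $\gamma=1$ for Lipschitz functionals of the path of a regular diffusion, $\gamma=2H$ for smooth functions of a Riemann–Liouville process with Hurst index $H\le 1/2$, and $\gamma=1/2$ for the discontinuous momentum model of Wiedermann (2022). For every such utility function, we give markets with Lipschitz, rough and discontinuous coefficients in which these exponents cannot be improved. No regularity of the value function or of the dual optimizer is assumed.

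## 1 Introduction

A basic task in mathematical finance is to maximize the expected utility of terminal wealth when the portfolio must stay in a closed, convex set $K$. For path dependent coefficients, the natural tools are convex duality and the SMP [3, 18]. Davey and Zheng [4] and Wiedermann [25] turned them into deep learning algorithms, which replace the controls by neural networks attached to the points of a time grid. In [25], the method is even applied to a drift which jumps whenever a stock crosses its historic mean. Before one can judge an architecture or a training procedure, one has to know what the best controls on the grid can achieve. The difficulty is that the SMP system is a fully coupled, quadratic FBSDE with a controlled diffusion coefficient, and that the constraint makes it nonsmooth.

There are two established approaches to such questions. The first applies to general control problems. For Markovian problems with Lipschitz data, piecewise constant policies converge with order $1/6$ [16], improved to $1/4$ in [11], where order one is obtained if the value function is smooth. Tan [24] proves a fractional rate for a path dependent scheme. The recent paper [23] obtains order $1/2$ for linear-convex problems with uncontrolled diffusion, and order one again for smooth value functions. For Markovian investment problems, Picarelli and Reisinger [21] observe a duality gap of first order numerically. The second approach uses the path regularity of BSDEs [26, 10, 2, 7]. It applies to utility functions, such as power utility, for which the SMP system decouples. For general utility functions on the real line, Fromm and Imkeller [6] obtain a regular solution of the coupled system, under Markovian and structural assumptions and with linear constraints.

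Our main result, Theorem 4.1, holds for bounded coefficients with boundedly invertible volatility, every closed, convex $K\ni0$, and every utility function whose relative risk aversion stays in a compact subset of $(0,\infty)$. It provides grid controls with
$$J(\pi^N)\le V\le \tilde J(y,v^N)\le J(\pi^N)+CN^{-\gamma},$$
where $V$ is the value and $J$, $\tilde J$ are the primal and dual objectives. The exponent is determined by the coefficients alone (Definition 2.2).

| Coefficients | $\gamma$ |
|---|---|
| Lipschitz functionals of a diffusion path (Example 5.1) | $1$ |
| Rough, with Hurst index $H\le1/2$ (Example 5.2) | $2H$ |
| Momentum drift of [25] (Example 5.3) | $1/2$ |

Theorem 5.5 gives, for every such utility function, markets in which these exponents are exact. To our knowledge, these are the first sharp rates for general utility functions with convex constraints and non-Markovian coefficients. We do not analyze the training procedure or the size of the networks.

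The proof combines two variations of the optimal solution. Shifting the Brownian path, as in Bismut's integration by parts [1], gives an identity in which only the coefficients are differentiated. Varying the initial wealth turns it into a Merton-type formula. Such formulas go back to Ocone and Karatzas [20]; see [5, 17] for constrained and incomplete markets. We need a version whose ingredients have quantitative time regularity, with a *linear* dependence on the Malliavin derivatives of the coefficients. This allows us to balance smoothing against discretization, a strategy familiar from [16, 7], without losing powers of $N$.

Section 2 introduces the problem. Section 3 proves the regularity estimates, and Section 4 the main theorem. Section 5 contains the examples and the lower bounds, and Section 6 concludes.

## 2 The Utility Maximization Problem and Its Discretization

### 2.1 The Underlying Market Model

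Let $B$ be the coordinate process of the $m$-dimensional Wiener space over $[0,T]$, with its augmented filtration $(\mathcal F_t)$. We write $\mathbb E_t$ for conditional expectations and $\mathcal E(f)$ for the stochastic exponential of $\int f\cdot dB$. There is a bond with interest rate $r$, and there are $m$ stocks with
$$dS_j=S_j(\mu_j\,dt+\sigma_{j\cdot}\,dB).$$
Set $\theta=\sigma^{-1}(\mu-r\mathbf 1)$, and regard the progressively measurable triple $c=(r,\theta,\sigma)$ as one vector. The set $K\subseteq\mathbb R^m$ is closed and convex and contains $0$. Incomplete markets correspond to sets $K$ which forbid trading in some stocks. The following is in force throughout.

**Assumption 2.1.** There are constants $\Theta$ and $\Gamma\ge2$ such that

1. $|r|+|\theta|+|\sigma|+|\sigma^{-1}|\le\Theta$;
2. $U\in C^2(0,\infty)$, $U'>0$ and $1/\Gamma\le -xU''(x)/U'(x)\le\Gamma$.

Integrating the second condition gives
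$$\rho^{-\Gamma}\le U'(\rho x)/U'(x)\le\rho^{-1/\Gamma},\qquad x>0,\ \rho\ge1.\tag{2.1}$$
In particular, the Inada conditions hold, $U^+(x)\le C(1+x^{1-1/\Gamma})$ and $xU'(x)\le C(1+|U(x)|)$.

### 2.2 The Primal Problem and Its Dual Problem

A strategy is a progressively measurable, $K$-valued process $\pi$ with $\int_0^T|\pi|^2dt<\infty$ a.s. Its wealth solves
$$dX^\pi=X^\pi[(r+\pi^\top\sigma\theta)\,dt+\pi^\top\sigma\,dB],\qquad X_0^\pi=x_0>0.$$
We put $J(\pi)=\mathbb E\,U(X_T^\pi)$ and $V=\sup_\pi J(\pi)$.

Let $\delta_K(v)=\sup_{\pi\in K}(-\pi\cdot v)$ and $\tilde U(y)=\sup_x(U(x)-xy)$. For $y>0$ and progressively measurable $v$ with $\int_0^T(|v|^2+\delta_K(v))\,dt<\infty$, define
$$dY^{(y,v)}=-Y^{(y,v)}[(r+\delta_K(v))\,dt+(\theta+\sigma^{-1}v)\cdot dB],\qquad Y_0^{(y,v)}=y,$$
and $\tilde J(y,v)=\mathbb E\,\tilde U(Y^{(y,v)}_T)+x_0y$. Every product $X^\pi Y^{(y,v)}$ is a supermartingale, so $V\le\tilde J(y,v)$. The optimal controls and the grid controls constructed below also belong to the smaller admissible classes of [25].

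We call $(\pi,v)$ *complementary* if $\pi\in K$ and $\delta_K(v)+\pi\cdot v=0$. This is the maximization condition of the SMP. With $a=\sigma^\top\pi$ and $b=-\sigma^{-1}v$, it means that
$$(\sigma^\top\pi'-a)\cdot b\le0\quad\text{for all }\pi'\in K.\tag{2.2}$$
In particular $a\cdot b\ge0$. For complementary processes,
$$\begin{aligned}d\log X&=(r+a\cdot\theta-\tfrac12|a|^2)\,dt+a\cdot dB,\\ d\log Y&=-(r+a\cdot b+\tfrac12|\theta-b|^2)\,dt-(\theta-b)\cdot dB,\end{aligned}\tag{2.3}$$
and $XY=x_0y\,\mathcal E(a+b-\theta)$. If this process is a martingale, then
$$\tilde J(y,v)-J(\pi)=\mathbb E\,\mathcal G(X_T,Y_T),\qquad \mathcal G(x,y):=\tilde U(y)+xy-U(x).\tag{2.4}$$
With $I=(U')^{-1}$, we have $\mathcal G(x,y)=\int_{U'(x)}^y(x-I(u))\,du$. Hence (2.1) yields
$$0\le\mathcal G(x,y)\le\Gamma\,xU'(x)\,s^2e^{2\Gamma|s|},\qquad s=\log\big(y/U'(x)\big).\tag{2.5}$$

### 2.3 Grid Controls and the Order of the Coefficients

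Let $t_i=iT/N$, $N\ge 2$, and let $\lfloor t\rfloor$ be the last grid point not exceeding $t$. We write $f_{\lfloor\cdot\rfloor}$ for the process $t\mapsto f_{\lfloor t\rfloor}$. A *grid control* is a process which on each cell $[t_i,t_{i+1})$ equals a Borel function of $B_{t_1},\dots,B_{t_i}$. Put
$$[f]_p=\Big\|\Big(\int_0^T|f_t|^2dt\Big)^{1/2}\Big\|_{L^p}.$$
Estimates with a constant $C_p$ are understood to hold for every $p\in[2,\infty)$. We denote the Malliavin derivative by $D$ (see [19]).

**Definition 2.2.** Let $\gamma\in(0,1]$, $\varepsilon_N=N^{-\gamma/2}$ and $L_N=N^{1/2}\varepsilon_N$. The triple $c$ has *order* $\gamma$ if there are progressively measurable triples $c^N$, satisfying Assumption 2.1(1) uniformly in $N$, with the following properties. All constants except $C_N$ are independent of $N$.

**(i)** $[c-c^N]_p+[c^N-c^N_{\lfloor\cdot\rfloor}]_p\le C_p\varepsilon_N$.

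**(ii)** We have $c_u^N\in\mathbb D^{1,2}$ and $D_tc^N_u=G_{t,u}\Xi_t$, with jointly measurable matrices $G_{t,u}$ of fixed size which vanish for $t>u$. The process $\Xi$ is progressively measurable, and
$$\|\sup\nolimits_t|\Xi_t|\|_p\le C_p,\qquad[\Xi-\Xi_{\lfloor\cdot\rfloor}]_p\le C_pN^{-1/2}.$$
The supremum and the total variation of $t\mapsto G_{t,u}$ are at most $\ell_u$. For the rows belonging to $\sigma$, they are at most a random variable $\ell^\sigma$. Moreover, $[\ell]_p+\|\ell^\sigma\|_p\le C_pL_N$.

**(iii)** One of the following alternatives holds.

- (a) The $\sigma$-component satisfies (i) with $N^{-1/2}$ in place of $\varepsilon_N$, and $\|\ell^\sigma\|_p\le C_p$.
- (b) $|G_{t,u}\Xi_t|\le\min\{C_N,k(u-t)\}$ for $t<u$, where $k\in L^2(0,T)$ is a fixed nonincreasing function.

We set $\varepsilon_N'=N^{-1/2}$ in case (a) and $\varepsilon'_N=\varepsilon_N$ in case (b).

Thus the coefficients can be approximated within $N^{-\gamma/2}$ by coefficients whose derivatives have size $N^{(1-\gamma)/2}$. Nothing is assumed about the optimal controls.

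## 3 Regularity of the Solution to the SMP System in the Non-Markovian Setting

We write $\|f\|_{\rm BMO}^2=\sup_\tau\|\mathbb E_\tau\int_\tau^T|f|^2dt\|_\infty$, where $\tau$ ranges over stopping times. We use the following facts from [12, Chapters 2 and 3]. If $\|f\|_{\rm BMO}\le C$, then:

- $\int_0^T|f|^2dt$ has a finite exponential moment;
- $\mathcal E(f)$ is a martingale, and $\mathbb E_\tau[(\mathcal E(f)_T/\mathcal E(f)_\tau)^{p_0}]\le C'$ for some $p_0>1$;
- under the measure with density $\mathcal E(f)_T$, the BMO norm is equivalent to the original one, and the inverse density has a moment of order greater than one.

Conversely, the reverse Hölder inequality in the second item, for a martingale $\mathcal E(f)$, bounds $\|f\|_{\rm BMO}$. In each statement, the constants depend only on those in the hypothesis. Consequently, estimates which hold in every $L^p$ pass in both directions between such measures.

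### 3.1 A Stochastic Maximum Principle with Uniform Estimates

The next result is essentially known; compare [3, 13, 25] and, for the reverse Hölder inequality, [15]. We include a proof because we need uniform constants.

**Proposition 3.1.** *There is an optimal strategy $\pi$. Let $X=X^\pi$, and define*
$$M_t=\mathbb E_t[X_TU'(X_T)]=M_0\mathcal E(\zeta)_t,\quad Y=M/X,\quad a=\sigma^\top\pi,\quad b=\theta+\zeta-a,\quad v=-\sigma b.$$
*Let $\mathbb Q$ have density $M_T/M_0$. The following holds with $C$ and $p_0>1$ depending only on $T,m,\Theta,\Gamma$.*

1. *The pair $(\pi,v)$ is complementary, $Y=Y^{(Y_0,v)}$ and $Y_T=U'(X_T)$.*
2. *We have $1/C\le Y_t/U'(X_t)\le C$ and $\|\sup_tM_t\|_{p_0}\le CM_0$. The BMO norms of $\zeta,a,b$ are at most $C$.*
3. *Every strategy $\pi'$ satisfies $V-J(\pi')\ge C^{-1}M_0\,\mathbb E^{\mathbb Q}[1\wedge\int_0^T|\pi'-\pi|^2dt]$.*

*Proof. Step 1. Existence.* The process $X^{\pi'}Y^{(1,0)}$ is a supermartingale, and $r$ and $\theta$ are bounded. Hölder's inequality therefore gives
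$$\mathbb E_\tau[(X^{\pi'}_T/X^{\pi'}_\tau)^q]\le C(q),\qquad 0<q<1.\tag{3.1}$$
So the variables $U^+(X_T^{\pi'})$ are uniformly integrable.

Let $\mathcal C$ be the closure in probability of the set of all $g$ with $0\le g\le X_T^{\pi'}$ for some $\pi'$. It is convex, since a convex combination of wealth processes is generated by a pointwise convex combination of the strategies. By the lemmas of Komlós and Fatou, some $\hat X\in\mathcal C$ maximizes $\mathbb E\,U$ over $\mathcal C$, and $U(\hat X)\in L^1$.

For $g\in\mathcal C$ and $\lambda\le1/2$, the quotients $\lambda^{-1}(U(\hat X+\lambda(g-\hat X))-U(\hat X))$ have nonpositive mean and increase as $\lambda\downarrow0$. They are bounded below by $-C(1+|U(\hat X)|)$. Taking $g=X_T^0$ shows that $\hat X>0$, and in general we obtain
$$\mathbb E[U'(\hat X)g]\le\mathbb E[\hat XU'(\hat X)]<\infty.\tag{3.2}$$

Choose $0\le g_n\le X_T^{\pi_n}$ with $g_n\to\hat X$ in probability. The strategy $(\pi_n+\pi_k)/2$ has terminal wealth at least $\sqrt{g_ng_k}\,e^{A_{nk}}$, where
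$$A_{nk}=\tfrac18\int_0^T|\sigma^\top(\pi_n-\pi_k)|^2dt.$$
Apply (3.2) to $\min\{g_n,g_k,\hat X\}e^{1\wedge A_{nk}}$. Dominated convergence shows that $A_{nk}\to0$ in probability. Thus $\pi_n$ converges in $L^2[0,T]$, in probability, to a strategy $\pi$ with $X_T^\pi\ge\hat X$. By maximality, equality holds.

*Step 2. The maximization condition.* Let $\rho=X^{\pi'}/X$. Apply (3.2) to the strategy which equals $\pi'$ on $\Omega_0\times(s,t]$, where $\Omega_0\in\mathcal F_s$, and equals $\pi$ elsewhere. It follows that $M\rho$ is a supermartingale. Its drift is $M\rho\,(\sigma^\top\pi'-a)\cdot b$. Letting $\pi'$ run through a countable dense subset of $K$ proves (2.2). Itô's formula then identifies $Y$.

*Step 3. The estimates.* Fix $\tau$ and put $x=X_T/X_\tau$, $y=Y_T/Y_\tau$ and $\kappa=U'(X_\tau)/Y_\tau$. Then
$$y=\kappa\, U'(xX_\tau)/U'(X_\tau),\qquad \mathbb E_\tau[xy]=1,\qquad\mathbb E_\tau y\le C,$$
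where the last bound holds because $YX^0$ is a supermartingale. By (3.1), $x\le C$ with conditional probability at least $1/2$. Together with (2.1) and $\mathbb E_\tau y\le C$, this gives $\kappa\le C$.

Distinguishing the cases $x\ge1$ and $x<1$ in (2.1), we find
$$xy\le\kappa x^{1-1/\Gamma}+\kappa^{1/\Gamma}y^{1-1/\Gamma}.$$
Taking conditional expectations yields $\kappa\ge1/C$. Taking a power $p_0>1$ with $p_0(1-1/\Gamma)<1$ yields the reverse Hölder inequality for $M$. Since $|a|^2+|b|^2\le|\theta+\zeta|^2$, part 2 follows.

*Step 4. Quadratic growth.* Let $q=1-1/\Gamma$ and $f=\sigma^\top(\pi'-\pi)$. By (2.1),
$$U(X_T^{\pi'})-U(X_T)\le M_T(\rho_T^q-1)/q.$$
By (2.2), $\rho$ is dominated by the stochastic exponential of $\int f\cdot dW$, where $W=B-\int\zeta\,dt$ is a $\mathbb Q$-Brownian motion. For $q'\in(q,1)$, the variable $\rho_T^{q'}\exp(\frac12q'(1-q')\int_0^T|f|^2dt)$ therefore has $\mathbb Q$-mean at most one. Hölder's inequality gives
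$$\mathbb E^{\mathbb Q}\rho_T^q\le\Big(\mathbb E^{\mathbb Q}\exp\Big(-C^{-1}\int_0^T|f|^2dt\Big)\Big)^{1-q/q'},$$
which implies part 3. ∎

Every value between $X_s$ and $X_t$ is attained by $X$. Part 2 thus implies
$$|U(X_t)-U(X_s)|\le C\sup\nolimits_uM_u\,|\log(X_t/X_s)|.\tag{3.3}$$
In particular, $U(X_T)\in L^q$ for $q<p_0$, and we may write $\mathbb E_t[U(X_T)]=V+\int_0^t\phi\cdot dB$.

### 3.2 Shifting the Brownian Path

We call $c$ *regular* if it satisfies Definition 2.2(ii) itself, for some $N$. Let $\mathsf W=M\,(1,a,\pi b^\top)$, regarded as a vector of the same dimension as $c$.

**Lemma 3.2.** *If $c$ is regular, then $\mathbb P\otimes dt$-a.e.*
$$\phi_t=M_ta_t+\mathbb E_t\int_t^T(D_tc_u)^\top\mathsf W_u\,du.\tag{3.4}$$
*If instead $c$ does not depend on $B^j$, then $\phi^j=Ma^j$.*

*Proof.* Let $\chi=\mathbf 1_{\Omega_0}\mathbf 1_{(s,s']}\mathsf e_j$, where $\Omega_0\in\mathcal F_s$ and $\mathsf e_j$ is the $j$th unit vector. The shift $\mathsf T_\kappa\omega=\omega+\kappa\int_0^\cdot\chi\,dt$ has the inverse $\mathsf T_{-\kappa}$. For any strategy $\pi'$, Girsanov's theorem gives
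$$V\ge J(\pi'\circ\mathsf T_\kappa)=\mathbb E\big[\mathcal E(\kappa\chi)_T\,U(X_T^{\pi',\kappa})\big].\tag{3.5}$$
Here $X^{\pi',\kappa}$ is the wealth of $\pi'$ for the coefficients $c\circ\mathsf T_{-\kappa}$ and the noise $dB-\kappa\chi\,dt$.

Write $D_\chi c_u=\int_0^T D_tc_u\,\chi_t\,dt$. We have
$$c_u\circ\mathsf T_{-\kappa}-c_u=-\int_0^\kappa(D_\chi c_u)\circ\mathsf T_{-\lambda}\,d\lambda.$$
So the difference quotients converge to $-D_\chi c$ in every $[\,\cdot\,]_p$. For $\sigma$, their essential suprema in time are bounded in every $L^p$, so this convergence survives multiplication by $\pi$. Put $\xi^\kappa=\log(X^{\pi,\kappa}/X)$ and $f=(D_\chi\sigma)^\top\pi$. Then $\sup_t|\xi_t^\kappa/\kappa-\dot\xi_t|\to0$ in every $L^p$, where
$$-d\dot\xi=\big(a\cdot\chi+D_\chi r+a\cdot D_\chi\theta+f\cdot(\theta-a)\big)dt+f\cdot dB,\qquad\dot\xi_0=0.$$

Let $\nu$ be the first time at which $|\xi^\kappa|=1$, and use $\pi'=\pi\mathbf 1_{[0,\nu]}$ in (3.5). On $\{\nu>T\}$,
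$$|U(X_T^{\pi',\kappa})-U(X_T)-M_T\xi_T^\kappa|\le CM_T|\xi_T^\kappa|^2.$$
The complementary event has probability $O(|\kappa|^p)$ for every $p$. On it, (3.3) bounds $|U(X_T^{\pi',\kappa})-U(X_T)|$ by a fixed element of $L^q$ with $q>1$. Hence the right-hand side of (3.5) equals
$$V+\kappa\,\mathbb E\Big[U(X_T)\int_0^T\chi\cdot dB+M_T\dot\xi_T\Big]+o(\kappa).$$
Since $\kappa$ may have either sign, this expectation vanishes. Using $dM=M\zeta\cdot dB$ and $\theta-a+\zeta=b$, we obtain
$$\mathbb E\int_0^T\phi\cdot\chi\,dt=\mathbb E\int_0^T(Ma\cdot\chi+\mathsf W\cdot D_\chi c)\,dt.$$
Fubini's theorem and a monotone class argument prove (3.4). If $c$ does not depend on $B^j$, then $c\circ\mathsf T_{-\kappa}=c$, and the same proof applies with $D_\chi c=0$. ∎

### 3.3 Varying the Initial Wealth

For $z\in(0,1]$, primes now mark the optimal solution with initial wealth $x_0e^z$, and $\Delta f=f'-f$. The process $R$ below is a finite-difference version of the relative risk aversion of the value function, which is studied in [14].

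**Proposition 3.3.** *Let $c$ be regular. There are processes $R,h,e$, depending on $z$, such that*
$$Ra+b=\theta+h+e.\tag{3.6}$$
*They have the following properties, with constants depending only on $T,m,\Theta,\Gamma$.*

1. *$1/\Gamma\le R\le\Gamma$ and $dR=f\,dt-\varrho\cdot dB$, where $|f|^{1/2}$ and $\varrho$ are bounded in BMO.*
2. *$h_t=\tilde{\mathbb E}_t\int_t^T(D_tc_u)^\top w_u\,du$, where $\tilde{\mathbb P}$ has density $\mathcal E(\tilde\zeta)_T$ and $\tilde\zeta$ is bounded in BMO. For a process $\lambda\ge1+|a'|+|b|$ which is bounded in BMO,*
$$|w^r|+|w^\theta|\le C\lambda,\qquad|w^\sigma|\le C\lambda(|a'|+|b|).$$
3. *$e\to0$ in $\mathbb P\otimes dt$-measure as $z\downarrow0$.*

*If $c$ is not necessarily regular but does not depend on $B^j$, then part 1 holds and $Ra^j+b^j-\theta^j\to0$ in measure.*

*Proof.* Put $\xi=\log(X'/X)$ and $\eta=\log(Y'/Y)$. The products $X'Y$ and $XY'$ are supermartingales. Hence $e^\xi$ and $e^\eta$ are $\mathbb Q$-supermartingales, while $e^{-\xi}$ and $e^{-\eta}$ are $\mathbb Q'$-supermartingales.

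*Step 1. Comparison.* Let $\tau$ be the first zero of $\xi$, or $T$ if there is none. The process $\Delta X\Delta Y$ is a submartingale. Its terminal value is nonpositive and vanishes only if $\xi_T=0$. Thus $\xi_T=0$ on $\{\xi_\tau=0\}$, and so $\xi_T\ge0$ a.s. By (2.1), $\xi_T/\Gamma\le-\eta_T\le\Gamma\xi_T$. Jensen's inequality gives
$$e^{\eta_t}\ge\mathbb E_t^{\mathbb Q}[e^{-\Gamma\xi_T}]\ge e^{-\Gamma\xi_t},\qquad e^{-\eta_t}\ge\mathbb E_t^{\mathbb Q'}[e^{\xi_T/\Gamma}]\ge e^{\xi_t/\Gamma}.$$
Therefore $R:=-\eta/\xi\in[1/\Gamma,\Gamma]$ on $[0,\tau)$.

*Step 2. BMO bounds for the difference quotients.* Let $\bar b=(b+b')/2$, $\bar\zeta=(\zeta+\zeta')/2$ and $\bar W=B-\int\bar\zeta\,dt$. By (2.3),
$$d\xi=\Delta a\cdot\bar b\,dt+\Delta a\cdot d\bar W,\qquad d\eta=-\Delta a\cdot\bar b\,dt+\Delta b\cdot d\bar W.$$
On $[0,\tau)$, set $\alpha=\Delta a/\xi$, $\beta=\Delta b/\xi$ and $\varrho=\beta+R\alpha$. Itô's formula yields $dR=f\,dt-\varrho\cdot dB$ with
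$$f=(1-R)\,\alpha\cdot\bar b+\alpha\cdot\varrho+\varrho\cdot\bar\zeta.$$
The constraint enters through (2.2), which says that $\Delta a\cdot b\le0\le\Delta a\cdot b'$. Hence $\alpha\cdot\beta\ge0$, and
$$|\varrho|^2\ge|\beta|^2+\Gamma^{-2}|\alpha|^2,\qquad|f|\le C(|\varrho|^2+|\bar b|^2+|\bar\zeta|^2).$$
For a large constant $n$, the bounded process $e^{nR}$ thus has drift at least $|\varrho|^2-C(|\bar b|^2+|\bar\zeta|^2)$. After localization, this bounds $\varrho$, $\alpha$ and $\beta$ in BMO on $[0,\tau)$.

Since $d\xi=\xi(\alpha\cdot\bar b\,dt+\alpha\cdot d\bar W)$, we have $\xi_\tau>0$. So $\tau=T$, and part 1 follows. As $\xi_0=z$, we also see that $\sup_t\xi_t\to0$ in probability as $z\downarrow0$.

*Step 3. The measure and the weights.* Let $\Lambda=Y\Delta X=M(e^\xi-1)$ and $\tilde\alpha=\Delta a/(1-e^{-\xi})$. Then $|\tilde\alpha|\le|\Delta a|+|\alpha|$ and
$$d\Lambda=\Lambda[\tilde\alpha\cdot b\,dt+(\zeta+\tilde\alpha)\cdot dB].$$
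Define $\tilde\zeta=\zeta+\tilde\alpha$ and $Z=\Lambda_0\mathcal E(\tilde\zeta)$. Since $0\le-\tilde\alpha\cdot b\le\xi\,\tilde\alpha\cdot\beta$, we have $\Lambda\le Z$, and $\Lambda/Z\to1$ uniformly in probability.

From $M'=Me^{(1-R)\xi}$ we obtain
$$|\Delta M|\le\Gamma Z,\qquad M'\le(1+1/\xi)Z.$$
Put $w=\Delta\mathsf W/Z$ and $\lambda=1+|a|+|a'|+|b|+|b'|+|\alpha|+|\beta|$. The bounds in part 2 follow from the identities
$$\Delta(Ma)=\Delta M\,a+M'\Delta a,\qquad\Delta(M\pi b^\top)=\Delta M\,\pi b^\top+M'\Delta\pi\,b^\top+M'\pi'\Delta b^\top.$$
With $h$ as in part 2, Lemma 3.2 and Bayes' formula give
$$\Delta\phi=\Delta M\,a+M'\Delta a+Zh.\tag{3.7}$$

*Step 4. The remainder.* Consider the supermartingale
$$A_t=\Lambda_t-\mathbb E_t[U(X_T')-U(X_T)].$$
By concavity $A_T\ge0$, so $A\ge0$. Moreover,
$$\mathbb E[U(X_T')-U(X_T)]\ge\mathbb E[Y_T'\Delta X_T]\ge Y_0'\Delta X_0,$$
whence $A_0\le\Gamma z\Lambda_0$.

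Let $g=\Lambda\tilde\zeta-\Delta\phi$ be the Brownian integrand of $A$. Then $(A_0+\int g\cdot dB)/\Lambda_0$ is a nonnegative local martingale whose initial value tends to zero. Its supremum, and hence its quadratic variation, tends to zero in probability. Since $\sup_t\Lambda_0/Z_t$ is bounded in probability, $g/Z\to0$ in measure. By (3.7),
$$\frac gZ=\frac\Lambda Z\Big(\zeta+(1-e^\eta)\tilde\alpha-\frac{e^{(1-R)\xi}-1}{e^\xi-1}\,a\Big)-h.$$
Consequently, $\zeta-(1-R)a-h\to0$ in measure. As $\zeta=a+b-\theta$, this is part 3. For the final assertion, we use only the $j$th component of (3.7), with $h^j=0$. ∎

### 3.4 Freezing the Optimal Controls on the Grid

The following estimates are of the type used for path regularity in [26]. They hold under any probability measure.

**Lemma 3.4.** *Let $\operatorname{Var}_i$ denote the total variation on the $i$th cell.*

1. *If $Z=\mathcal M+A$ with a continuous local martingale $\mathcal M$, then*
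$$[Z-Z_{\lfloor\cdot\rfloor}]_p\le C_pN^{-1/2}\Big\|\Big(\langle\mathcal M\rangle_T+\sum\nolimits_i\operatorname{Var}_i(A)^2\Big)^{1/2}\Big\|_p.$$
2. *Let $Z_t=\mathbb E_t[\Upsilon_t]$, where $\Upsilon$ need not be adapted. If the supremum and the total variation of $\Upsilon$ are at most $\mathcal T$, then $[Z-Z_{\lfloor\cdot\rfloor}]_p\le C_pN^{-1/2}\|\mathcal T\|_p$.*

*Proof.* We have
$$\int_0^T|Z-Z_{\lfloor\cdot\rfloor}|^2dt=\int_0^{T/N}\sum_i|Z_{t_i+s}-Z_{t_i}|^2ds.$$
By Minkowski's inequality, it suffices to bound the square function of $Z$ along the points $t_i,t_i+s$, which we list as $u_0<u_1<\dots$. Part 1 then follows from the inequalities of Burkholder, Davis and Gundy.

For part 2, write
$$Z_{u_{k+1}}-Z_{u_k}=d_k+\mathbb E_{u_k}[\Upsilon_{u_{k+1}}-\Upsilon_{u_k}],$$
where the $d_k$ are martingale differences. By the dual Doob inequality, the sum of the absolute values of the last terms has $L^p$-norm at most $p\|\mathcal T\|_p$. Thus $\|\sum d_k\|_p\le(p+2)\|\mathcal T\|_p$, and Burkholder's inequality applies. ∎

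**Proposition 3.5.** *Let $c$ have order $\gamma$, and let $(\pi,v)$ be the optimal pair of the market $c^N$. There is an adapted, complementary pair $(\hat\pi,\hat v)$, constant on the cells, such that*
$$[\pi-\hat\pi]_p+[v-\hat v]_p\le C_p\varepsilon_N.$$
*Moreover, $\mathfrak m:=1+\operatorname{ess\,sup}_t(|\pi|+|v|+|\hat\pi|+|\hat v|)$ satisfies $\|\mathfrak m\|_p\le C_p\varepsilon_N/\varepsilon_N'$.*

*Proof.* We apply Proposition 3.3 to $c^N$ and omit the superscript.

*Step 1. The hedging term.* We use the version
$$h_t=\Xi_t^\top\tilde{\mathbb E}_t[\Upsilon_t],\qquad\Upsilon_t=\int_0^TG_{t,u}^\top w_u\,du,$$
which is defined for every $t$. The supremum and the variation of $\Upsilon$ are bounded by
$$\mathcal T=C\int_0^T(\lambda_u\ell_u+\lambda_u^2\ell^\sigma)\,du,$$
and $\|\mathcal T\|_p\le C_pL_N$. Doob's inequality and Lemma 3.4, applied under $\tilde{\mathbb P}$ for $h$ and under $\mathbb P$ for $R$, give uniformly in $z$
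$$\|\sup\nolimits_t|h_t|\|_p\le C_pL_N,\qquad[h-h_{\lfloor\cdot\rfloor}]_p\le C_p\varepsilon_N,\qquad[R-R_{\lfloor\cdot\rfloor}]_p\le C_pN^{-1/2}.\tag{3.8}$$

*Step 2. Suprema.* Since $a\cdot b\ge0$, equation (3.6) implies $|a|+|b|\le C(1+|h|+|e|)$. Let $z\downarrow0$ along a sequence on which $e\to0$ a.e. By Fatou's lemma,
$$\|\operatorname{ess\,sup}\nolimits_t(|a|+|b|)\|_p\le C_pL_N.$$
It follows that $\operatorname{ess\,sup}_t|e|$ is bounded by $C_pL_N$ in $L^p$, and hence that $[e]_p\to0$ as $z\downarrow 0$. We fix $z$ with $[e]_N\le1/N$. Then $[e]_p\le C_pN^{-1/2}$ for all $p$ and $N$.

In case (b) we can say more. As $|Dc|\le C_N$, the process $h$ is bounded, uniformly in $z$ and in the initial wealth. Hence the supremum $\mathfrak n$ of $\||a|+|b|\|_\infty$ over all initial wealths is finite. Splitting the integral defining $h_t$ at $t+\delta$, we obtain for every $z$ and every initial wealth
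$$|h_t|\le C(1+\mathfrak n)\|k\|_{L^2(0,\delta)}+Ck(\delta).$$
So $\mathfrak n$ obeys the same bound up to constants. For small $\delta$, the term containing $\mathfrak n$ can be absorbed. Thus $\mathfrak n$ and $h$ are bounded independently of $N$.

*Step 3. Freezing.* Given $R$, $\sigma$ and $\vartheta\in\mathbb R^m$, there is exactly one complementary pair with
$$R\sigma\sigma^\top\pi-v=\sigma\vartheta.\tag{3.9}$$
Indeed, $\pi$ is the maximizer of $\pi^\top\sigma\vartheta-\frac R2|\sigma^\top\pi|^2$ over $K$. This pair satisfies $|\pi|+|v|\le C|\vartheta|$.

Any two complementary pairs satisfy $(\pi_1-\pi_2)\cdot(v_1-v_2)\le0$. Subtract the two equations (3.9) and multiply by $\pi_1-\pi_2$. This gives
$$|\pi_1-\pi_2|+|v_1-v_2|\le C|\vartheta_1-\vartheta_2|+C(|\pi_1|+|v_1|)(|R_1-R_2|+|\sigma_1-\sigma_2|).\tag{3.10}$$
By (3.6), the optimal pair solves (3.9) with $\vartheta=\theta+h+e$. Define $(\hat\pi,\hat v)$ by (3.9) with the data $(R,\sigma,\theta+h)_{\lfloor\cdot\rfloor}$. The bound on $\mathfrak m$ follows from (3.8) and Step 2. The error estimate follows from (3.10), (3.8) and Definition 2.2. ∎

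## 4 The Convergence Rate of the Duality Gap

We can now prove the main result. Let $\pi^*$ be the optimal strategy of the market $c$.

**Theorem 4.1.** *Let Assumption 2.1 hold, and let $c$ have order $\gamma\in(0,1]$. There is a constant $C$, independent of $N$ and $K$, with the following properties.*

1. *For every $N\ge2$ there are $y>0$ and complementary grid controls $(\pi^N,v^N)$ such that*
$$J(\pi^N)\le V\le\tilde J(y,v^N)\le J(\pi^N)+CN^{-\gamma}.$$
2. *For every sequence of strategies with $V-J(\pi^N)=O(N^{-\gamma})$, the variables $N^{\gamma/2}\|\pi^N-\pi^*\|_{L^2[0,T]}$ are bounded in probability.*
3. *If $K=\{\pi\ge0:\sum_j\pi_j\le1\}$, the bound in part 1 can also be achieved by an investor who rebalances at the grid points and does not trade between them.*

*Proof. Step 1. Removing the information between the grid points.* Let $B'$ agree with $B$ at the grid points and have independent Brownian bridges between them. We denote the collection of these bridges by $\mathsf b$. Resampling of this kind is used systematically in [8].

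Pisier's Gaussian inequality [22, Theorem 2.2], applied conditionally on the grid values, states that a Hilbert space valued $F\in\mathbb D^{1,p}$ satisfies
$$\|F(B)-F(B')\|_p\le C_p[DF-\Pi_NDF]_p.$$
Here $\Pi_N$ averages the time variable of $DF$ over the cells. We take $F=c^N$, with values in $L^2[0,T]$. By Definition 2.2(ii),
$$\int_0^T|G_{t,u}\Xi_t-G_{\lfloor t\rfloor,u}\Xi_{\lfloor t\rfloor}|^2dt\le2\ell_u^2\Big(\frac TN\sup\nolimits_t|\Xi_t|^2+\int_0^T|\Xi-\Xi_{\lfloor\cdot\rfloor}|^2dt\Big).$$
The same estimate holds for the $\sigma$-rows with $\ell^\sigma$. Hence $\hat c:=c^N_{\lfloor\cdot\rfloor}(B')$ satisfies
$$[c(B)-\hat c]_p\le C_p\varepsilon_N,\qquad[\sigma(B)-\hat\sigma]_p\le C_p\varepsilon_N'.\tag{4.1}$$

From now on, $\pi^\circ,v^\circ,X^\circ,Y^\circ,M^\circ$ denote the optimal objects of the market $c^N$, evaluated at $B'$. The processes $\hat\pi,\hat v$ and the variable $\mathfrak m$ of Proposition 3.5 are also evaluated at $B'$. Set $y=Y_0^\circ$. The step processes $\hat c,\hat\pi,\hat v$ are adapted to the filtration of $B'$. They are also adapted to $(\mathcal F_t\vee\sigma(\mathsf b))$, in which $B$ is a Brownian motion.

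*Step 2. Comparing the state processes.* Let $(X,Y)$ be generated by $(\hat\pi,\hat v)$ in the market $c(B)$, driven by $B$. We compare it with $(X^\circ,Y^\circ)$ through the pair generated by $(\hat\pi,\hat v)$ and $\hat c$. At the grid points, this intermediate pair is the same whether it is driven by $B$ or by $B'$. Thus each of the two comparisons takes place in a single Brownian filtration.

In either comparison, the processes $a$ and $b$ in (2.3) are bounded in every $[\,\cdot\,]_p$. Their differences are at most
$$C(|\Delta\pi|+|\Delta v|+\mathfrak m|\Delta\sigma|).$$
By Proposition 3.5, Definition 2.2 and (4.1), these differences and those of $r$ and $\theta$ are $O(\varepsilon_N)$ in every $[\,\cdot\,]_p$. The Burkholder–Davis–Gundy and Cauchy–Schwarz inequalities give
$$d:=\max_i\big(|\log(X_{t_i}/X^\circ_{t_i})|+|\log(Y_{t_i}/Y^\circ_{t_i})|\big),\qquad\|d\|_p\le C_p\varepsilon_N.\tag{4.2}$$

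*Step 3. Truncation.* Fix $n_0\ge1$. Let $\tau$ be the first grid point $t_i<T$ with
$$\int_0^{t_{i+1}}(|\hat\pi|^2+|\hat v|^2)\,dt>n_0\log N,$$
and let $\tau=T$ if there is none. This condition can be checked at time $t_i$. From $\tau$ on, replace the controls by the complementary pair $(0,0)$. We keep the notation $X,Y$ for the resulting state processes, while $d$ remains as in (4.2).

Now $XY$ is a martingale, by Novikov's criterion. For fixed $n_0$, every moment of $X_T^{\pm1}$ and $Y_T^{\pm1}$ grows at most polynomially in $N$. The BMO bounds for $(\pi^\circ,v^\circ)$ and Proposition 3.5 give
$$\mathbb P(\tau<T)\le CN^{-n_0/C}+C_p\varepsilon_N^p.\tag{4.3}$$

*Step 4. Estimating the gap.* We apply (2.5) to $\mathcal G:=\mathcal G(X_T,Y_T)$ on three events.

On $\{d\le1,\tau=T\}$, we use $Y_T^\circ=U'(X_T^\circ)$ and obtain $\mathcal G\le CM_T^\circ d^2$. By Proposition 3.1(2) and (4.2), this event contributes at most $C\varepsilon_N^2$ to $\mathbb E\,\mathcal G$.

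On $\{d\le1,\tau<T\}$, the ratios $X_T/X_\tau^\circ$ and $Y_\tau/U'(X_\tau^\circ)$ are bounded above and away from zero, again by Proposition 3.1(2). Therefore
$$\mathcal G\le C\sup\nolimits_tM_t^\circ\,\exp\Big(C\sup\nolimits_t\Big|\int_0^t\theta\cdot dB\Big|\Big).$$
The right-hand side is bounded in $L^q$ for some $q>1$, independently of $N$ and $n_0$. By (4.3), we can fix $n_0$ so large that this event contributes at most $C/N$.

Finally, $\|\mathcal G\|_2$ grows at most polynomially in $N$, whereas $\mathbb P(d>1)\le C_p\varepsilon_N^p$ for every $p$. So $\{d>1\}$ also contributes at most $C/N$. Altogether, $\mathbb E\,\mathcal G\le CN^{-\gamma}$.

*Step 5. Conclusion.* By Fubini's theorem, there is a realization of $\mathsf b$ for which the conditional expectation of $\mathcal G$ obeys the same bound. For this realization, the truncated controls are grid controls. Part 1 now follows from (2.4).

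Part 2 follows from Proposition 3.1(3), since $\mathbb Q\sim\mathbb P$.

For part 3, let $\check\pi$ be the proportions of an investor who sets them to $\hat\pi$ at the grid points and does not trade in between. Then $[\check\pi-\hat\pi]_p\le C_pN^{-1/2}$. Moreover, $\check\pi$ stays in the smallest face of $K$ containing $\hat\pi$, so it remains complementary to $\hat v$. Steps 2–4 therefore apply with $\check\pi$ as the strategy in the market $c(B)$. ∎

**Remark 4.2.** The proof uses the market $c$ only through Assumption 2.1 and (4.1). Let $\bar c$ be a triple of grid controls which satisfies Assumption 2.1(1) and
$$[\bar c-c]_p\le C_p\varepsilon_N,\qquad[\bar\sigma-\sigma]_p\le C_p\varepsilon_N'.$$
Adding the two gaps in Step 5, we obtain controls which satisfy part 1 in both markets at once. In the market $\bar c$, the state processes are given by the Euler scheme for (2.3). Thus the terminal loss (2.4), which a simulation on the grid can evaluate, also has an infimum of order at most $N^{-\gamma}$. We discretize the logarithms because the additive scheme of [25] can produce negative wealth.

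## 5 Examples and Sharpness of the Rates

In the first two examples, $\Phi$ takes values in the triples satisfying Assumption 2.1(1).

### 5.1 Non-Markovian Problems: Lipschitz Path Dependence

**Example 5.1.** Let $F$ solve $dF=\beta(F)\,dt+\varsigma(F)\,dB$ in $\mathbb R^d$, where $\beta$ and $\varsigma$ are $C^1$ with bounded derivatives. No ellipticity is required. Let $c_u=\Phi(u,F)$, where
$$|\Phi(u,x)-\Phi(u',x')|\le C\big(|u-u'|^{1/2}+\sup\nolimits_t|x_{t\wedge u}-x'_{t\wedge u'}|\big).$$
This includes moving averages, running maxima and delays. We claim that $c$ has order $1$.

Replace $F$ by the polygon through the points $(s_k,F_{s_k\wedge u})$ of a fine partition, and mollify in these finitely many variables. This gives $c_u^N=\Phi^N(u,(F_{s_k\wedge u})_k)$ with $\sum_k|\partial_k\Phi^N|\le C$. For a sufficiently fine partition and mollification, $c^N$ satisfies uniform bounds and $\|\sup_u|c_u-c_u^N|\|_p\le C_pN^{-1/2}$. Since $\|c_u-c_{\lfloor u\rfloor}\|_p\le C_pN^{-1/2}$, condition (i) holds.

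Let $\nabla F$ be the first variation process. By [19, Section 2.3], condition (ii) holds with
$$G_{t,u}=\sum_k\partial_k\Phi^N\,\nabla F_{s_k\wedge u}\mathbf 1_{\{t\le s_k\wedge u\}},\qquad\Xi_t=(\nabla F_t)^{-1}\varsigma(F_t),$$
and $\ell_u=\ell^\sigma=C\sup_t|\nabla F_t|$. We are in case (a).

### 5.2 Non-Markovian Problems: Rough Coefficients

**Example 5.2.** Let $H\in(0,1/2]$ and $W_u^H=\int_0^u(u-t)^{H-1/2}dB_t$. Let $c_u=\Phi(u,W_u^H)$, where $\Phi$ is $C^1$ in the second variable with bounded derivative, and uniformly $H$-Hölder continuous in the first. In particular, the volatility may be rough. We claim that $c$ has order $2H$.

Define $c^N$ by using the kernel $(u-t+1/N)^{H-1/2}$ instead. At each time, the resulting Gaussian process differs from $W^H$ by $O(N^{-H})$ in every $L^p$, and its increments within a cell are of the same order. This gives (i). Furthermore,
$$D_tc_u^N=\nabla\Phi\;(u-t+1/N)^{H-1/2}\mathbf 1_{\{t\le u\}}.$$
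So (ii) holds with $\Xi$ the identity and $\ell_u=\ell^\sigma=CN^{1/2-H}$. Case (b) holds with $k(t)=Ct^{H-1/2}$.

### 5.3 Non-Markovian Problems: A Discontinuous Momentum Drift

**Example 5.3.** In the model of [25, Subsection 4.2], $r$ and $\sigma$ are constant, and
$$\mu_j(t)=\begin{cases}\mu_{\rm high}&\text{if }S_j(t)\ge t^{-1}\int_0^tS_j(u)\,du,\\ \mu_{\rm low}&\text{otherwise.}\end{cases}$$
We claim that this equation has a unique strong solution and that $c$ has order $1/2$. Case (a) is automatic, as $\sigma$ is constant.

Fix $j$, and write $\sigma_{j\cdot}B=sW$ with $s>0$ and a standard Brownian motion $W$. For a path $x$, set
$$g_t(x)=x_t-\log\Big(t^{-1}\int_0^te^{x_u}du\Big),\qquad g_0(x)=0.$$
This functional is $C^1$ and $2$-Lipschitz in the supremum norm. The process $x=\log S_j$ solves
$$dx=\big(f(g_t(x))-s^2/2\big)dt+s\,dW,\tag{5.1}$$
where $f$ is a step function with a jump at zero.

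*Step 1. An occupation estimate.* Let $x$ be any process with diffusion part $sW$ and bounded drift. Then $g=g(x)$ satisfies $dg=dx-t^{-1}(e^g-1)\,dt$. For $\delta\le1$, let $\varphi'$ be the odd, piecewise linear function with $\varphi'(\delta)=1$ which vanishes outside $[-2,2]$. Then $\varphi$ is bounded and $\varphi''\ge\delta^{-1}\mathbf 1_{[-\delta,\delta]}-1$. Itô's formula gives
$$O(x):=\frac1\delta\int_0^T\mathbf 1_{\{|g_t|\le\delta\}}dt\le C\Big(1+\Big|\int_0^T\varphi'(g)\,dW\Big|+\int_0^T\sup_{u\le t}|x_u-x_0|\,\frac{dt}t\Big).$$
The $L^p$-norm of the right-hand side is at most $C\sqrt p$. Hence all exponential moments of $O(x)$ are bounded uniformly in $\delta$.

*Step 2. Smoothing.* Put $\delta=N^{-1/2}$. Choose $f_\delta\in C^2$, equal to $f$ outside $[-\delta,\delta]$, with $|f_\delta'|\le C/\delta$ and $|f_\delta''|\le C/\delta^2$. Let $x^\delta$ be the strong solution of (5.1) with $f_\delta$ in place of $f$, and let $\mu_j^N=f_\delta(g(x^\delta))$.

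For any solution $x$ of (5.1), the difference $k=x^\delta-x$ satisfies
$$|\dot k_t|\le C\mathbf 1_{\{|g_t(x)|\le\delta\}}+2\sup_{u\le t}|k_u|\int_0^1|f_\delta'(g_t(x+\lambda k))|\,d\lambda.$$
Gronwall's lemma yields
$$\int_0^T|\dot k|\,dt\le C\delta\,O(x)\exp\Big(C\int_0^1O(x+\lambda k)\,d\lambda\Big).$$
By Step 1, the right-hand side is $O(\delta)$ in every $L^p$. Thus every solution is the limit of the $x^\delta$, and is therefore strong and unique. A weak solution exists by Girsanov's theorem. Since $\dot k=\mu_j^N-\mu_j$ is bounded, we also obtain $[\mu_j-\mu_j^N]_p\le C_p\delta^{1/2}=C_pN^{-1/4}$.

*Step 3. Freezing.* Apply Itô's formula to $\mu_j^N$. Its martingale part has quadratic variation at most $CO(x^\delta)/\delta$. After time $t_1$, its drift is bounded by $C\delta^{-2}\mathbf 1_{\{|g|\le\delta\}}$. The variation of the drift part is thus at most $C$ on each later cell, and at most $CO(x^\delta)/\delta$ in total. On the first cell, we simply use that $\mu^N$ is bounded. Lemma 3.4(1) gives
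$$[\mu^N-\mu^N_{\lfloor\cdot\rfloor}]_p\le C_pN^{-1/2}\delta^{-1/2}=C_pN^{-1/4}.$$

*Step 4. The Malliavin derivative.* The linearization of $x^\delta$ with a bounded forcing term $\psi$ solves
$$k=\psi+\int_0^\cdot f_\delta'(g_u)\,g_u'[k]\,du,$$
so $\sup|k|\le e^{CO(x^\delta)}\sup|\psi|$. The derivative $D_t$ corresponds to $\psi=\sigma_{j\cdot}\mathbf 1_{[t,T]}$. Testing with sums $\psi=\sum_i\pm\mathbf 1_{[s_i,s_{i+1})}$ bounds its total variation in $t$. Hence (ii) holds for $\mu_j^N$ with $\Xi$ the identity and
$$\ell_u=C|f_\delta'(g_u)|\,e^{CO(x^\delta)},\qquad[\ell]_p\le C_p\delta^{-1/2}=C_pN^{1/4}.$$
This proves the claim. The same argument, with $g=B^j$ and no feedback, shows that $\theta=\mathbf 1_{\{B^j\ge0\}}\theta_0$ has order $1/2$ for constant $\theta_0,r,\sigma$.

**Remark 5.4.** The upper bound in Theorem 4.1 comes from an admissible dual control. The quantity $V_u$ of [25] uses a trained adjoint process instead, and it need not be an upper bound. In the experiment for this model, $K=\mathbb R^5$, $U=2\sqrt{\cdot}$, $x_0=1$, $r=0.1$, $T=0.5$ and $|\theta|^2\ge0.0125$. The strategy with $a=2\theta$ gives
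$$V\ge2\exp\big((r+0.0125)T/2\big)>2.057,$$
whereas the reported value of $V_u$ is $2.0515$.

### 5.4 Lower Bounds for Every Admissible Utility Function

**Theorem 5.5.** *Let $U$ satisfy Assumption 2.1(2). Let $m=2$, $K=\mathbb R\times\{0\}$ and $r=0$, and consider either of the following markets.*

1. *$\theta=(1,0)$ and $\sigma=\operatorname{diag}(1/\psi,1)$, where $\psi=2+\sin(\kappa W^H)$ and $W^H$ is built from $B^2$. Here $\gamma=2H$. We take $\kappa=1$ if $H<1/2$, and $\kappa$ sufficiently large if $H=1/2$.*
2. *$\sigma$ is the identity and $\theta=(\psi,0)$, where $\psi=\mathbf 1_{\{B^2\ge0\}}$. Here $\gamma=1/2$.*

*Then $c$ has order $\gamma$. Moreover, there is $C$ such that, for all large $N$, every strategy $\pi'$ which is constant on the cells satisfies*
$$V-J(\pi')\ge N^{-\gamma}/C.$$

*Proof.* The order was established in Examples 5.2 and 5.3. Let $\pi$ be optimal. The coefficients do not depend on $B^1$, and $b^1=0$ by (2.2). The last assertion of Proposition 3.3 gives $R\pi^1-\psi\to0$ in measure. In particular, $|\pi^1|\le3\Gamma$, and we can choose $z$ with $[R\pi^1-\psi]_2\le N^{-1/2}$.

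Let $\omega_N$ be the $L^2[0,T]$-distance from the path of $\psi$ to the step functions of the grid. Since $R_{\lfloor\cdot\rfloor}\pi'^1$ is such a function, Lemma 3.4(1) gives
$$\omega_N\le\Gamma\|\pi'-\pi\|_{L^2[0,T]}+\mathcal R_N,\qquad\|\mathcal R_N\|_2\le CN^{-1/2},\tag{5.2}$$
with $C$ independent of $\kappa$. Furthermore,
$$\mathbb E\,\omega_N^2=\frac N{2T}\sum_i\int_{t_i}^{t_{i+1}}\!\int_{t_i}^{t_{i+1}}\mathbb E|\psi_u-\psi_s|^2\,du\,ds.$$

In the first market, let $s<u$ and write $\kappa W_u^H=\mathsf m+\mathsf n$. Here $\mathsf m$ is centered Gaussian and $\mathcal F_s$-measurable, and $\mathsf n$ is independent of $\mathcal F_s$ with variance $\kappa^2(u-s)^{2H}/(2H)$. The conditional variance of $\psi_u$ is at least $\cos^2(\mathsf m)\,\mathbb E\sin^2\mathsf n$, and $\mathbb E\cos^2\mathsf m\ge1/2$. Thus, for large $N$,
$$\mathbb E\,\omega_N^2\ge\kappa^2N^{-\gamma}/C,\qquad\|\omega_N\|_4\le C\kappa N^{-\gamma/2},$$
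again with $C$ independent of $\kappa$.

In the second market, the same bounds hold with $\kappa=1$. The first follows from $\mathbb P(B_u^2B_s^2<0)\ge|u-s|^{1/2}/C$, and the second from Definition 2.2(i).

By the Paley–Zygmund inequality, $\omega_N\ge\kappa N^{-\gamma/2}/C$ with probability at least $1/C$. The remainder in (5.2) is negligible if $\gamma<1$, and it is dominated if $\gamma=1$ and $\kappa$ is large. Hence $\|\pi'-\pi\|_{L^2[0,T]}\ge N^{-\gamma/2}/C$ on an event whose probability is bounded away from zero. As $\mathbb Q\sim\mathbb P$, Proposition 3.1(3) completes the proof. ∎

## 6 Conclusion

Under Assumption 2.1, coefficients of order $\gamma$ admit grid controls with duality gap $O(N^{-\gamma})$, whatever the utility function and the convex constraint. The exponents $1$, $2H$ and $1/2$ cannot be improved in general, for any of these utility functions. Theorem 4.1 thus supplies the a priori time discretization estimate for SMP-based solvers. It complements a posteriori certificates such as those of [21, 9].

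The result has three limitations. First, the controls may use all past Brownian increments, so it does not justify networks which observe only the current wealth. Second, the boundedness assumption excludes the untruncated Heston and Vasicek models. Third, for the momentum model itself we have proved only the upper bound $O(N^{-1/2})$; the matching lower bound is proved for the simpler threshold drift of Theorem 5.5.
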